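\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{Optimal Variance Reduction for Non-reversible Langevin Monte Carlo with a Constant Anti-symmetric Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

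\begin{document}
\maketitle

\begin{abstract}
We determine how far a constant anti-symmetric matrix can reduce the asymptotic variance of Langevin dynamics. Let $n$ replicas of a target $\pi\propto e^{-U}$ be coupled through such a matrix. For every smooth dissipative potential, convex or not, the least variance per replica of the ensemble average of $h$ converges as $n\to\infty$ to
\[
2\Cov_\pi(h,U)^2\big/\pi\big(\|\nabla U\|^2\big).
\]
A single matrix comes within any given tolerance of this value for all square-integrable observables at once. Conservation of energy is therefore the only obstruction to variance reduction. In particular, the exponential cost of energy barriers disappears, although no constant matrix can remove it for one replica. The proof needs no ergodicity of the underlying Hamiltonian flow. It shows that matrices with widely separated frequencies cancel all triangular control variates, and then constructs coordinates in which these control variates exhaust the observables uncorrelated with the energy. The same mechanism gives a quantitative result without replicas: for strongly convex targets, the smallest curvature in the convergence rate can be replaced by a geometric mean of curvatures.
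\end{abstract}

\section{Introduction}

Many computations in Bayesian statistics and machine learning reduce to estimating an expectation $\pi(h)$ under a density $\pi\propto e^{-U}$ on $\R^d$. \textit{Langevin algorithms} do so by averaging $h$ along a discretized diffusion, often with stochastic gradients \cite{WT11}. A standard way to improve them is the \textit{non-reversible Langevin dynamics} (NLD)
\begin{equation}\label{eq:nld}
d\theta_t=-(I_d+J)\nabla U(\theta_t)\,dt+\sqrt2\,dB_t,\qquad J^\top=-J.
\end{equation}
The constant matrix $J$ preserves $\pi$ and requires no information beyond $\nabla U$. It can only improve the spectral gap \cite{HHS93,HHS05} and the asymptotic variance \cite{HNW15,DLP16}. Ni, Wang, Wang and Zhu \cite{NWWZ26} carried the variance comparison over to algorithms. For the constant-coefficient \textit{generalized non-reversible Langevin dynamics} (GNLD) of \cite{MCF15}, they showed that the continuous-time variance is also the small-stepsize fluctuation constant of the stochastic gradient Euler scheme. They gave a condition for strict reduction and computed the reduction for Gaussian targets and linear observables.

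These results leave open how large the reduction can be. For Gaussian targets, optimal matrices are known for the convergence rate \cite{LNP13} and for certain linear and quadratic observables \cite{DLP16,DNP17}. Leli\`evre, Nier and Pavliotis \cite{LNP13} present their solution as a first step towards nonlinear drifts. Tuning $J$ for the discretized algorithm is studied in \cite{ZMSZ26}.

For a general target, the variance under a strong perturbation is governed by the Sobolev first integrals of the Hamiltonian flow $\dot\theta=-J\nabla U(\theta)$ \cite{HNW15,DLP16}, and these are rarely known. Rey-Bellet and Spiliopoulos \cite{RS15} identify the limit through a diffusion on a graph. Above dimension two, however, they must assume unique ergodicity on level sets or add an artificial noise. Moreover, this flow never crosses an energy barrier, so the Arrhenius factor of a multimodal target survives \cite{LS22}. The constructions that overcome barriers use flows of a different form; see \cite{FLLX26} and the references therein.

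There is one further freedom within constant matrices. One can run several replicas of the target and let the matrix couple them, as proposed by Ohzeki and Ichiki \cite{OI15} and by Futami, Sato and Sugiyama \cite{FSS20}. This is again a dynamics of the form \eqref{eq:nld}, on a product space, and it still conserves the total energy in its fast motion. We solve the optimal variance problem for this class, for every target.

The contributions are as follows.
\begin{enumerate}[label=(C\arabic*)]
\item We prove that the optimal variance per replica converges to an explicit rank-one quadratic form, uniformly over observables (Theorem~\ref{thm:main}). The target is fixed and is not perturbed. It may be multimodal, and its Hamiltonian flow may be integrable. To our knowledge, this is the first exact solution of the problem that covers general non-Gaussian targets.
\item We show that, in every dimension, constant matrices cancel all \emph{predictable} control variates (Proposition~\ref{prop:pred}). This replaces a question about Hamiltonian ergodicity by a static approximation problem, which we solve in Theorem~\ref{thm:rep}.
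\item We apply the result to stochastic gradient NLD, to the augmented-state dynamics considered in \cite{NWWZ26}, and to metastable targets. At temperature $\tau$, the optimal variance is $O(\tau)$, whereas for one replica it is exponentially large in $1/\tau$ (Section~\ref{sec:examples}).
\item For every target with $\nabla^2U\succeq P$, we obtain an exponential rate that is a geometric mean of eigenvalues of $P$, with prefactor $5$ (Theorem~\ref{thm:convex}). This is a nonlinear counterpart of the Gaussian theorem of \cite{LNP13}.
\end{enumerate}

Several ingredients are adapted from other areas. Lemma~\ref{lem:ou} discretizes the time-reversed Ornstein--Uhlenbeck process \cite{And82} and the Clark--Ocone formula \cite{Oco84}, with Jacobian bounds in the spirit of \cite{MS24}. Lemma~\ref{lem:gen} uses a random rotation and the cancellation behind orthogonal approximate message passing \cite{MP17}. Growing a large system from a small seed is familiar from spatial coupling \cite{DJM13}. Section~\ref{sec:convex} linearizes the triangular transport argument of \cite{Tal96} and uses the geometric mean decomposition \cite{JHL05}.

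\paragraph{Notations.}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$, and $H^1(\mu)$ for the weighted Sobolev space. For a list $(y_k)$ we put $y_{<k}=(y_1,\dots,y_{k-1})$. The derivative of $H$ along a vector field $u$ is $uH=\ip{u}{\nabla H}$.

\section{Model and Assumptions}\label{sec:model}

Fix a symmetric positive-definite $d\times d$ matrix $\D$. For $n\ge1$ and $\mathbf z=(\theta^1,\dots,\theta^n)\in\R^{nd}$, let
\[
H(\mathbf z)=\sum_{i=1}^nU(\theta^i),\qquad \mu=\pi^{\otimes n},\qquad \D_n=\operatorname{diag}(\D,\dots,\D).
\]
For a constant anti-symmetric $nd\times nd$ matrix $\Q$, we consider the GNLD
\begin{equation}\label{eq:sde}
d\mathbf z_t=-(\D_n+\Q)\nabla H(\mathbf z_t)\,dt+\sqrt{2\D_n}\,d\mathbf B_t,
\end{equation}
whose invariant measure is $\mu$. Its generator is denoted by $\mathcal A$.

\begin{assumption}\label{ass:U}
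The potential $U$ is $C^2$, its Hessian is Lipschitz, and there are $L,c_0>0$ and $c_1\ge0$ such that, for all $\theta,\theta'\in\R^d$,
\begin{equation}\label{eq:diss}
\|\nabla^2U(\theta)\|\le L,\qquad \ip{\nabla U(\theta)-\nabla U(\theta')}{\theta-\theta'}\ge c_0\|\theta-\theta'\|^2-c_1 .
\end{equation}
\end{assumption}

This is implied by Assumption~2.1 of \cite{NWWZ26}, and it is in force throughout. We use the following standard consequences \cite{BGL14}. The measure $\pi$ has Gaussian tails, and $H^1(\mu)$ embeds compactly in $L^2(\mu)$. With
\[
\cE_\Q(f,g)=\mu\big(\ip{\nabla f}{(\D_n+\Q)\nabla g}\big),\qquad \cE=\cE_0,
\]
the Poincar\'e inequality $\Var_\mu(f)\le C_P\,\cE(f,f)$ holds with $C_P$ independent of $n$.

Integration by parts gives
\begin{equation}\label{eq:ibp}
\mu\big(\ip{\nabla f}{\Q\nabla g}\big)=\mu\big(g\ip{\Q\nabla H}{\nabla f}\big),
\end{equation}
so $\cE_\Q$ is the form of $-\mathcal A$. For centered $S\in L^2(\mu)$, the Lax--Milgram theorem provides a unique centered $\phi\in H^1(\mu)$ solving the Poisson equation
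\begin{equation}\label{eq:poisson}
\cE_\Q(\phi,g)=\mu(Sg),\qquad g\in H^1(\mu).
\end{equation}
The asymptotic variance of the time average of $S$ is
\[
\mathcal V_\Q(S)=2\cE(\phi,\phi)=2\mu(S\phi).
\]
This is also the fluctuation constant of \cite{NWWZ26}.

For $h\in L^2(\pi)$, put
\[
S_h(\mathbf z)=\sum_{i=1}^n\big(h(\theta^i)-\pi(h)\big),\qquad V_{n,\Q}(h)=\frac1n\,\mathcal V_\Q(S_h).
\]
The ensemble estimator $\frac1{nT}\sum_i\int_0^Th(\theta^i_t)\,dt$ then has variance $(V_{n,\Q}(h)+o(1))/(nT)$. For $\Q=0$ the replicas are independent, and $V_{n,0}(h)$ equals the variance $V_0(h)$ of one reversible replica. The normalization thus gives no credit for merely running more copies.

If $\phi_0$ solves \eqref{eq:poisson} for $\Q=0$, then $\cE(\phi,\phi)=\cE(\phi_0,\phi)$, and hence
\begin{equation}\label{eq:order}
V_{n,\Q}(h)\le V_0(h)\le 2C_P\Var_\pi(h).
\end{equation}

\section{Main Results}\label{sec:main}

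We start with the part of the variance that no matrix can change. Define
\begin{equation}\label{eq:Vstar}
V_*(h)=\frac{2\Cov_\pi(h,U)^2}{\mathcal I},\qquad
\mathcal I=\pi\big(\ip{\nabla U}{\D\nabla U}\big)=\pi\big(\tr(\D\nabla^2U)\big).
\end{equation}

\begin{lemma}[The energy component]\label{lem:floor}
Let $h_U=\ip{\nabla U}{\D\nabla U}-\tr(\D\nabla^2U)$. For $h\in L^2(\pi)$, put
\[
h^\circ=h-\pi(h)-\mathcal I^{-1}\Cov_\pi(h,U)\,h_U .
\]
Then $\pi(h^\circ)=\pi(h^\circ U)=0$, and for all $n$ and $\Q$,
\[
V_{n,\Q}(h)=V_*(h)+V_{n,\Q}(h^\circ).
\]
\end{lemma}

\begin{proof}
Integration by parts gives $\pi(h_U)=0$ and $\pi(h_UU)=\mathcal I$, which proves the first claim. By \eqref{eq:ibp} with $f=H$,
\[
\cE_\Q(H,g)=\cE_\Q(g,H)=\cE(H,g)=\mu(S_{h_U}g).
\]
So $H-\mu(H)$ solves \eqref{eq:poisson} for $S_{h_U}$. The solution $\phi^\circ$ for $S_{h^\circ}$ satisfies $\cE(\phi^\circ,H)=\mu(S_{h^\circ}H)=0$. Since $\cE(H,H)=n\mathcal I$, the identity is Pythagoras' theorem for $\cE$.
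\end{proof}

\subsection{The optimal fluctuation constant}

The main theorem says that the second term can be removed.

\begin{theorem}[Optimal variance]\label{thm:main}
Suppose Assumption~\ref{ass:U} holds. For every $\varepsilon>0$ and all sufficiently large $n$, there is a constant anti-symmetric matrix $\Q$ such that
\[
V_*(h)\le V_{n,\Q}(h)\le V_*(h)+\varepsilon\Var_\pi(h)\qquad\text{for all }h\in L^2(\pi).
\]
The lower bound holds for every $n$ and every $\Q$. In particular,
\[
\lim_{n\to\infty}\ \inf_{\Q^\top=-\Q}V_{n,\Q}(h)=\frac{2\Cov_\pi(h,U)^2}{\pi\big(\ip{\nabla U}{\D\nabla U}\big)}.
\]
\end{theorem}

The proof is given in Section~\ref{sec:proof}.

\begin{remark}[One control variate suffices]
The function $\ip{\theta}{\nabla U}-d$ has mean zero, and its covariance with $U$ is $d$. Hence $h-d^{-1}\Cov_\pi(h,U)(\ip{\theta}{\nabla U}-d)$ has the same mean as $h$, and its optimal variance is zero.
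\end{remark}

\begin{remark}[Scope]\label{rem:scope}
As in \cite{LNP13,DLP16,RS15,NWWZ26}, dynamics are compared at a fixed diffusion matrix. We give no useful bound on $n$ or $\|\Q\|$. A large $\Q$ forces a small stepsize, so the theorem does not assert a gain per gradient evaluation.
\end{remark}

\subsection{Predictable control variates}

Let $y_1,\dots,y_N$ be linear coordinates on $\R^N=\R^{nd}$, not necessarily orthogonal. A bounded measurable vector field $u$ is \emph{predictable} if its $k$-th component $u_k$ in these coordinates depends only on $y_{<k}$.

On two copies of $\R^N$, with coordinates $(y,y')$, define $\Q_\delta$ by
\begin{equation}\label{eq:Qdelta}
\ip{\nabla f}{\Q_\delta\nabla g}=\sum_{k=1}^N\delta^{-k}\big(\partial_{y_k}f\,\partial_{y_k'}g-\partial_{y_k'}f\,\partial_{y_k}g\big),\qquad \delta>0.
\end{equation}
For small $\delta$, the motion in the $k$-th plane is much faster than in all earlier planes.

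\begin{proposition}[Predictable control variates are cancelled]\label{prop:pred}
Let $u$ be predictable.
\begin{enumerate}[label=(\roman*)]
\item For $f\in H^1(\mu)$,
\begin{equation}\label{eq:iso}
\mu(f\,uH)=\mu(uf),\qquad \|uH\|_\mu^2=\mu\big(\ip{u}{\nabla^2H\,u}\big).
\end{equation}
These identities hold for any Gibbs measure whose potential satisfies \eqref{eq:diss}.
\item For every $h\in L^2(\pi)$,
\[
\limsup_{\delta\to0}V_{2n,\Q_\delta}(h)\le\frac{2C_P}{n}\,\|S_h-uH\|_\mu^2 .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(i) For the first identity, integrate the $k$-th term by parts in $y_k$, on which $u_k$ does not depend. For the second, let $k\le l$. Neither $u_k$ nor $u_l$ depends on $y_l$, so
\[
\mu(u_ku_l\,\partial_{y_k}H\,\partial_{y_l}H)=\mu(u_ku_l\,\partial_{y_k}\partial_{y_l}H).
\]

(ii) Write $\bar\mu=\mu\otimes\mu$ and $\bar S=S_h(y)+S_h(y')$. Let $\phi_\delta$ solve \eqref{eq:poisson} for $\bar S$ and $\Q_\delta$. By \eqref{eq:order}, $\phi_\delta$ is bounded in $H^1(\bar\mu)$. Take a sequence $\delta\to0$ along which $\cE(\phi_\delta,\phi_\delta)$ tends to its upper limit $\ell_0$ and $\phi_\delta$ converges weakly to some $\phi$.

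Test \eqref{eq:poisson} with $g=\psi(y_{<k},y'_{<k})\,y_k'$, where $\psi$ is smooth and compactly supported. Only the first $k$ terms of \eqref{eq:Qdelta} contribute. Multiplying by $\delta^k$ and passing to the limit gives
\begin{equation}\label{eq:constraint}
\bar\mu\big(\psi\,\partial_{y_k}\phi\big)=0 .
\end{equation}
The same holds for $\partial_{y_k'}\phi$, and by density for all bounded measurable $\psi$. By (i), $\phi$ is therefore orthogonal to $(uH)(y)$ and to $(uH)(y')$. With $r=S_h-uH$, which is centered,
\[
\ell_0=\bar\mu(\bar S\phi)=\bar\mu\big((r(y)+r(y'))\phi\big)\le\sqrt2\,\|r\|_\mu\sqrt{C_P\,\ell_0}.
\]
The upper limit in (ii) equals $\ell_0/n$, which proves the claim.
\end{proof}

It remains to choose the coordinates. The next statement involves no dynamics.

\begin{theorem}[Predictable representation]\label{thm:rep}
Let $\mathcal H$ be a finite set of smooth Lipschitz functions with $\pi(h)=\pi(hU)=0$, and let $\varepsilon>0$. There exist $n$, linear coordinates on $\R^{nd}$, and predictable fields $u^h$ such that
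\[
\|S_h-u^hH\|_\mu^2\le\varepsilon n,\qquad h\in\mathcal H .
\]
\end{theorem}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:rep}}\label{sec:proof}

The argument has three parts. First, one replica and many Gaussian variables can be turned, by a triangular change of variables, into slightly more nearly Gaussian variables. In these variables $h$ has a predictable representation. Second, the outputs can serve as Gaussian inputs for further replicas, so the system grows geometrically. Third, the process can be started from a negligible fraction of the replicas.

A \emph{chart} on $\R^N$ is a map $\Xi=(\xi_1,\dots,\xi_N)$ of the form
\[
\xi_k=y_k+\psi_k(y_{<k}),
\]
where $y$ are linear coordinates and the $\psi_k$ are measurable. Its inverse has the same triangular form. Some coordinates are designated \emph{active} and the others \emph{passive}. We require that the active coordinates grow at most linearly, and that $\Xi^{-1}$ is $C^1$ in them with bounded derivatives.

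For active $k$, let $\partial_k$ denote differentiation in $\xi_k$ with the other coordinates of the chart fixed. We also view $\partial_k$ as a vector field. Two facts will be used repeatedly.
\begin{itemize}
\item A field $\sum_{k\text{ active}}u_k(\xi_{<k})\partial_k$ with bounded coefficients is predictable for $y$. Indeed, $\partial_ky_l$ vanishes for $k>l$ and is a function of $\xi_{<l}$ for $k\le l$.
\item A chart maps Lebesgue measure to a multiple of itself. Integration by parts therefore gives
\begin{equation}\label{eq:one}
\mu(\xi_k\,\partial_kH)=1 .
\end{equation}
\end{itemize}

We first treat one replica.

\begin{lemma}[One replica with Gaussian inputs]\label{lem:ou}
Let $W\in C^2(\R^d)$ satisfy \eqref{eq:diss}. Put $H_0(\theta,x)=W(\theta)+\frac12\|x\|^2$ on $\R^d\times\R^{md}$, and let $\E$ refer to the density proportional to $e^{-H_0}$. There is $K\ge1$, depending only on $d,L,c_0,c_1$, such that for $m\ge4K^2$ there is a chart $\Xi$ with the following properties. All its coordinates are active, and its linear coordinates do not depend on $W$.
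\begin{enumerate}[label=(\roman*)]
\item The matrix $A=\partial\theta/\partial\Xi$ satisfies $e^{-4K}I_d\preceq AA^\top\preceq e^{2K}I_d$.
\item The function $R=H_0-\frac12\|\Xi\|^2$ satisfies $\E\|\nabla_\Xi R\|^2\to0$ as $m\to\infty$, and
\[
\E\|\nabla_\Xi R\|^2\le C_{K,d}\big(1+\E\|\nabla W(\theta)-\theta\|^2\big).
\]
If $W=\frac12\|\theta\|^2$, then $R=0$.
\item For smooth Lipschitz $h$ with $\E h(\theta)=0$, there is a field $v^h=\sum_l v_l(\xi_{<l})\partial_l$ with $\E(h(\theta)-v^hH_0)^2\to0$. It is bounded uniformly in $m$, and it is smooth with derivatives of polynomial growth.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: Gaussian smoothing.}
Let $\Phi=W-\frac12\|\cdot\|^2$. For $a\in(0,1]$, put $Y=a\theta+\sigma Z$, where $\sigma^2=1-a^2$ and $Z$ is an independent standard Gaussian vector. The density of $Y$ is proportional to $e^{-\Phi_a(y)-\|y\|^2/2}$, where $e^{-\Phi_a(y)}=\E e^{-\Phi(ay+\sigma Z)}$. Let $h_a(y)=\E[h(\theta)\mid Y=y]$.

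For $a<1$, the conditional law of $\theta$ given $Y=y$ has potential $\Psi(\theta)=W(\theta)+\|y-a\theta\|^2/(2\sigma^2)$. For two independent samples from it,
\[
\E\ip{\nabla\Psi(\theta)-\nabla\Psi(\theta')}{\theta-\theta'}=2d .
\]
By \eqref{eq:diss}, this gives $\tr\Cov(\theta\mid Y=y)\le(d+c_1/2)/(c_0+a^2/\sigma^2)\le C\sigma^2$. Differentiation under the integral yields
\begin{gather*}
\nabla\Phi_a=a\,\E[\nabla\Phi\mid Y],\qquad
\nabla^2\Phi_a=a^2\big(\E[\nabla^2\Phi\mid Y]-\Cov(\nabla\Phi\mid Y)\big),\\
\nabla h_a=a\sigma^{-2}\Cov(h,\theta\mid Y).
\end{gather*}
Since $\nabla\Phi$ and $h$ are Lipschitz, we can choose $K$ so that, for $0<a\le1$,
\begin{equation}\label{eq:smooth}
\|\nabla^2\Phi_a\|\le Ka^2,\qquad \|\nabla h_a\|\le C_h\,a .
\end{equation}
For $a<1$, the functions $\Phi_a$ and $h_a$ are smooth in $(a,y)$. Their derivatives in $y$ are polynomials in $y$ and conditional moments, so they grow polynomially.

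\smallskip\noindent\textbf{Step 2: the chart.}
Let $s^2=m^{-1/2}$ and $c^2=1-s^2$. Write $x=(x_1,\dots,x_m)$ with $x_j\in\R^d$. Starting from $\theta_0=\theta$, define
\[
\theta_j=c\theta_{j-1}+sx_j,\qquad \tilde x_j=-s\theta_{j-1}+cx_j,\qquad 1\le j\le m .
\]
The linear coordinates are $(\theta_m,\tilde x_m,\dots,\tilde x_1)$, in this order. They are an orthogonal transformation of $(\theta,x)$.

Abbreviate $\Phi_j=\Phi_{c^j}$ and $h_j=h_{c^j}$. Gaussian integration by parts gives $\E[x_j\mid\theta_j]=s(\theta_j+\nabla\Phi_j(\theta_j))$. Since $\tilde x_j=(x_j-s\theta_j)/c$, the vector
\[
\zeta_j=\tilde x_j-\frac sc\nabla\Phi_j(\theta_j)
\]
is centered given $\theta_j$. Set $\Xi=(\theta_m,\zeta_m,\dots,\zeta_1)$. This map is triangular, because $\theta_j$ is a linear function of $\theta_m,\tilde x_m,\dots,\tilde x_{j+1}$. Its inverse is given by
\[
\theta_{j-1}=\bar\theta_j-s\zeta_j,\qquad \bar\theta_j=c\theta_j-\frac{s^2}c\nabla\Phi_j(\theta_j).
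\]

Let $A_j=\partial\theta_j/\partial\Xi$, let $E_j=\partial\zeta_j/\partial\Xi$, and let $B_j=cI_d-\frac{s^2}c\nabla^2\Phi_j(\theta_j)$. Then $A_{j-1}=B_jA_j-sE_j$ and $A_jE_j^\top=0$. Hence
\[
A_{j-1}A_{j-1}^\top=B_jA_jA_j^\top B_j+s^2I_d,\qquad A_mA_m^\top=I_d .
\]
Put $w_j=s^2c^{2j-2}$, so that $\sum_jw_j\le1$. By \eqref{eq:smooth}, the eigenvalues of $B_j/c$ lie within $Kw_j\le\frac12$ of $1$. Induction proves (i), for every $A_j$. Also $\partial\tilde x_j/\partial\Xi=E_j+\frac sc\nabla^2\Phi_jA_j$, so
\begin{equation}\label{eq:jac}
\|\partial(\theta,x)/\partial\Xi\|\le1+Ke^K .
\end{equation}

\smallskip\noindent\textbf{Step 3: the remainder.}
By orthogonality, $R=\Phi_m(\theta_m)+\sum_jR_j(\theta_j,\zeta_j)$, where
\[
R_j=\Phi_{j-1}(\theta_{j-1})-\Phi_j(\theta_j)+\tfrac12\|\tilde x_j\|^2-\tfrac12\|\zeta_j\|^2 .
\]
Let $\mathcal G_j=\sigma(\theta_j,\dots,\theta_m)$. By the Markov property, the density of $\zeta_j$ given $\mathcal G_j$ is a constant times $e^{-R_j-\|\zeta_j\|^2/2}$, and the constant does not depend on $\theta_j$. It follows that $\nabla_\theta R_j$ and $\nabla_\zeta R_j$ are centered given $\mathcal G_j$. The conditional potential has Hessian at least $(1-Ks^2)I_d\succeq\frac12I_d$, so the conditional moments of $\zeta_j$ are bounded.

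Suppose $G_a(y)$ is continuous on $(0,1)\times\R^d$ and $\|G_a\|\le Ca$ for $a\le1$. Define
\[
\Delta_jG=G_{c^j}(\theta_j)-\int_0^1G_{c^{j-1}}(\bar\theta_j-ts\zeta_j)\,dt .
\]
We claim that
\begin{equation}\label{eq:riemann}
\sum_{j=1}^ms^2\,\E\big[\|\Delta_jG\|^2\|\zeta_j\|^2\big]\longrightarrow0 .
\end{equation}
The $j$-th term is at most $Cw_j$. The $\theta_j$ are tight, and $\bar\theta_j-\theta_j$ and $s\zeta_j$ tend to zero in probability, uniformly in $j$. So the $j$-th term is $o(w_j)$, uniformly over those $j$ with $c^j$ in a fixed compact subset of $(0,1)$. The other indices carry an arbitrarily small share of $\sum_jw_j$. This proves \eqref{eq:riemann}.

Write $\equiv$ for equality up to a function of $\theta_j$. Direct differentiation gives
\begin{align*}
\nabla_\zeta R_j&\equiv-s\big[\nabla\Phi_{j-1}(\bar\theta_j-s\zeta_j)-\nabla\Phi_{j-1}(\bar\theta_j)\big]=O(w_j\|\zeta_j\|),\\
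\nabla_\theta R_j&\equiv B_j\big[\nabla\Phi_{j-1}(\bar\theta_j-s\zeta_j)-\nabla\Phi_{j-1}(\bar\theta_j)\big]+\tfrac sc\nabla^2\Phi_j(\theta_j)\zeta_j\\
&=s\,(\Delta_j\nabla^2\Phi)\,\zeta_j+O(sw_j\|\zeta_j\|).
\end{align*}
The left sides are conditionally centered, so their $L^2$ norms are at most those of the right sides. Now
\[
\nabla_\Xi R=A_m^\top\nabla\Phi_m(\theta_m)+\sum_j\big(A_j^\top\nabla_\theta R_j+E_j^\top\nabla_\zeta R_j\big).
\]
The summands are martingale differences for the reversed filtration $(\mathcal G_j)$. Moreover, $\E\|\nabla\Phi_m(\theta_m)\|^2\le c^{2m}\E\|\nabla\Phi(\theta)\|^2$ and $c^{2m}\to0$. Together with (i) and \eqref{eq:riemann}, this proves (ii).

\smallskip\noindent\textbf{Step 4: the representation.}
Let $v^h$ have component $-s\nabla h_j(\theta_j)$ along $\zeta_j$, and zero along $\theta_m$. By \eqref{eq:smooth} and \eqref{eq:jac}, it is bounded uniformly in $m$, both in the chart and in $(\theta,x)$. We have
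\[
h(\theta)-v^hH_0=h_m(\theta_m)-v^hR+\sum_j\big[h_{j-1}(\theta_{j-1})-h_j(\theta_j)+s\ip{\nabla h_j(\theta_j)}{\zeta_j}\big].
\]
The first term is centered and has Lipschitz constant at most $C_hc^m$, so it tends to zero in $L^2$. The second tends to zero by (ii). The brackets are martingale differences, and the $j$-th is $\equiv s\ip{\Delta_j\nabla h}{\zeta_j}$. So \eqref{eq:riemann} proves (iii).
\end{proof}

To iterate this construction, we need two definitions.

A \emph{design} is a random chart on $n$ replicas, independent of $\mathbf z\sim\mu$, whose growth and derivative bounds are non-random. Its active coordinates are normalized by $\E\xi_k^2=1$, where $\E$ averages over both $\mathbf z$ and the chart. Put $\beta_k=\partial_kH-\xi_k$. By \eqref{eq:one},
\begin{equation}\label{eq:defect}
\E[\xi_k\beta_k]=0,\qquad b_k:=\E\beta_k^2=\E(\partial_kH)^2-1 .
\end{equation}
The \emph{defect} $\bar b$ is the average of $b_k$ over the active coordinates.

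A \emph{converter} is a chart on $\ell$ replicas $\vartheta\in\R^{\ell d}$ and $p$ inputs $x\in\R^p$. It has $q$ active coordinates, and these coordinates and their fields $\partial_l$ are continuous in $x$. For a converter, let $H_0=H(\vartheta)+\frac12\|x\|^2$, and take expectations under $\pi^{\otimes\ell}\otimes\mathcal N(0,I_p)$. With sums over active $l$, define $\sigma_l^2=\E\xi_l^2$ and
\[
\rho=\sum_l\E(\partial_lH_0-\xi_l)^2,\qquad
\mathsf a=\sum_l\big(\sigma_l^2\,\E(\partial_lH_0)^2-1\big),\qquad
\mathsf g=\sum_l\sigma_l^2\,\E\|\partial_lx\|^2 .
\]
If $\rho_l$ is the $l$-th term of $\rho$, then \eqref{eq:one} gives $\sigma_l^2+\E(\partial_lH_0)^2=2+\rho_l$ and $\sigma_l^2\E(\partial_lH_0)^2\ge1$. Consequently,
\begin{equation}\label{eq:norm}
\rho\le\tfrac12\quad\Longrightarrow\quad 0\le\mathsf a\le2\rho\ \text{ and }\ \tfrac12\le\sigma_l^2\le2 .
\end{equation}
Applying the second identity of \eqref{eq:iso} to each field $\partial_l$ gives
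\begin{equation}\label{eq:gain}
\mathsf g=q+\mathsf a-\sum_l\sigma_l^2\,\E\ip{\partial_l\vartheta}{\nabla^2H(\vartheta)\,\partial_l\vartheta}.
\end{equation}

The next lemma feeds the outputs of a design into converters. It is the only place where orthogonality to the energy is needed.

\begin{lemma}[One generation]\label{lem:gen}
Take a design on $n$ replicas, with $N$ active coordinates and defect $\bar b$, and take a converter. For each multiple $M$ of $p$, there is a design on $Mn+\ell MN/p$ replicas, with $qMN/p$ active coordinates, such that the following hold as $M\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item Its defect converges to $(\mathsf a+\mathsf g\bar b)/q$.
\item Let $\ell=1$, and let $h$ be Lipschitz with $\pi(h)=0$. Let $v=(v_\theta,v_x)$ be a bounded field of the form $\sum_lv_l(\xi_{<l})\partial_l$ for the converter, smooth with derivatives of polynomial growth. Suppose that
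\begin{equation}\label{eq:energy}
\E\ip{v_\theta}{\nabla U}=0 .
\end{equation}
Then for each predictable field $u$ of the old design, with a non-random bound, there is such a field $u'$ of the new design satisfying
\[
\E(S_h-u'H)^2=M\,\E(S_h-uH)^2+\frac{MN}p\Big(\E(h-vH_0)^2+\bar b\,\E\|v_x\|^2\Big)+O(\sqrt M).
\]
\end{enumerate}
Here $S_h$ and $H$ refer in each term to the system under consideration.
\end{lemma}

\begin{proof}
\textbf{Step 1: construction.}
Take $M$ independent copies of the old design and its replicas. Order the coordinates by their index $k$, which we call the level. Passive levels are left unchanged.

For an active level $k$, collect the $M$ copies of $\xi_k$ and $\beta_k$ into vectors $\boldsymbol\xi_k,\boldsymbol\beta_k\in\R^M$. Apply an independent Haar orthogonal matrix $O_k$, and cut $O_k\boldsymbol\xi_k$ into $M/p$ groups of size $p$. Feed each group $x$, together with $\ell$ new replicas, into the converter. The converter coordinates, listed group by group, replace level $k$. Finally, rescale the new active coordinates to have unit second moment.

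The result is a chart. Indeed, $x$ is a linear function of the old linear coordinates of level $k$, plus a function of the lower levels. The same observation shows that the copies of $u$ remain predictable.

Let $\beta$ be the group of $O_k\boldsymbol\beta_k$ that corresponds to $x$. Moving the variables of one converter keeps all other levels fixed. So for a field $v=(v_\vartheta,v_x)$ of this converter, the chain rule gives
\begin{equation}\label{eq:lift}
vH=\ip{v_\vartheta}{\nabla H(\vartheta)}+\ip{v_x}{x+\beta}=vH_0+\ip{v_x}{\beta},
\end{equation}
where $H$ on the left is the potential of the whole new system.

\smallskip\noindent\textbf{Step 2: Gaussian coupling.}
Write the $M\times2$ matrix $(\boldsymbol\xi_k,\boldsymbol\beta_k)$ as $F\mathsf R$, where $F$ has orthonormal columns and $\mathsf R$ is upper triangular with nonnegative diagonal. The frame $O_kF$ is uniformly distributed and independent of the old variables. After enlarging the probability space, we can write $O_kF=(g,g')\mathsf R_*^{-1}$. Here $(g,g')$ is a standard Gaussian $M\times2$ matrix with triangular factor $\mathsf R_*$. These Gaussian matrices are independent across levels, and independent of the old variables and the new replicas. Thus
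\[
(O_k\boldsymbol\xi_k,\,O_k\boldsymbol\beta_k)=(g,g')\,T,\qquad T=\mathsf R_*^{-1}\mathsf R .
\]

Both $\mathsf R^\top\mathsf R/M$ and $\mathsf R_*^\top\mathsf R_*/M$ are averages of i.i.d.\ matrices with all moments. By \eqref{eq:defect},
\begin{equation}\label{eq:T}
T-T_0=O(M^{-1/2})\quad\text{in every }L^\nu,\ \nu<\infty,\qquad T_0=\operatorname{diag}\big(1,\sqrt{b_k}\big).
\end{equation}
If $b_k=0$, then $\boldsymbol\beta_k=0$, and \eqref{eq:T} holds as well.

In each group, $x$ and $\beta$ therefore converge, with all moments, to independent vectors with laws $\mathcal N(0,I_p)$ and $\mathcal N(0,b_kI_p)$. By \eqref{eq:lift}, the quantity $b_l$ of the rescaled $l$-th output converges to
\[
\sigma_l^2\big(\E(\partial_lH_0)^2+b_k\E\|\partial_lx\|^2\big)-1 .
\]
Averaging over $l$ and $k$ proves (i).

\smallskip\noindent\textbf{Step 3: the residual.}
Let $u'$ be the sum of the $M$ copies of $u$ and of the fields $v$ of all converters. It is predictable. Let $r^{(1)},\dots,r^{(M)}$ be the copies of $S_h-uH$, which are independent and centered. By \eqref{eq:lift},
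\[
S_h-u'H=\sum_jr^{(j)}+\sum_kZ_k(T).
\]
Here $Z_k(T)$ is the sum over the $M/p$ groups of level $k$ of
\[
\Theta=h(\theta)-\ip{v_\theta}{\nabla U(\theta)}-\ip{v_x}{x+\beta},
\]
evaluated at $(x,\beta)=(g,g')T$.

Consider a deterministic $T=\left(\begin{smallmatrix}t_1&t_2\\0&t_3\end{smallmatrix}\right)$ near $T_0$, so that $x=t_1g$ and $\beta=t_2g+t_3g'$. Put $\gamma(t_1)=\E\ip{v_x}{x}$. The first identity of \eqref{eq:iso}, with $f=1$ and potential $U(\theta)+\|x\|^2/(2t_1^2)$, gives $\E\ip{v_\theta}{\nabla U}=-\gamma(t_1)/t_1^2$. Hence
\[
\E\Theta=\big(t_1^{-2}-1-t_2/t_1\big)\,\gamma(t_1).
\]
The first factor vanishes at $T_0$, and so does the second, by \eqref{eq:energy}. Therefore $\Theta$ and its first derivatives in $T$ are centered at $T_0$.

It follows that $\nabla Z_k(T_0)$ is a sum of $M/p$ centered i.i.d.\ terms, of size $O(\sqrt M)$ in every $L^\nu$. By polynomial growth, the second derivatives of $Z_k$ between $T_0$ and $T$ are $O(M)$ in $L^4$. Taylor's formula and \eqref{eq:T} now give $Z_k(T)-Z_k(T_0)=O(1)$ in $L^2$.

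The variables $Z_k(T_0)$ are centered and independent of each other and of the $r^{(j)}$. Their variances are
\[
\frac Mp\Big(\E(h-vH_0)^2+b_k\E\|v_x\|^2\Big).
\]
This proves (ii).
\end{proof}

For a non-convex potential, the last term in \eqref{eq:gain} can make $\mathsf g>q$. The defect then grows like a power of the growth in system size. We therefore need a starting design whose defect is smaller than any power of the number of replicas spent per active coordinate.

\begin{lemma}[Seed]\label{lem:seed}
For every $\nu>0$ and all sufficiently large $\ell$, there is a design on $n$ replicas with $N\ge n/\ell$ active coordinates and defect at most $\ell^{-\nu}$.
\end{lemma}

\begin{proof}
We build a converter on $\ell$ replicas with $\mathsf g<q$. It acts along one collective direction, in which the potential is convex with overwhelming probability.

Translate so that $\pi$ is centered. Let $U_{11}$ be the second derivative of $U$ along the first basis vector $e_1$. Then $\kappa_0=\pi(U_{11})=\pi(\ip{e_1}{\nabla U}^2)>0$. For $\vartheta=(\theta^1,\dots,\theta^\ell)$, set
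\[
t=\Big(\frac{\kappa_0}{\ell}\Big)^{1/2}\sum_i\ip{e_1}{\theta^i},\qquad
e=\frac{(e_1,\dots,e_1)}{\sqrt{\ell\kappa_0}},\qquad w=\vartheta-te .
\]
Let $W(t)=H(w+te)$, suppressing the dependence on $w$. Then $W''=(\ell\kappa_0)^{-1}\sum_iU_{11}(\theta^i)$. This is bounded by $L/\kappa_0$, and it is Lipschitz in $t$ with constant $C\ell^{-1/2}$.

For a small constant $c_2>0$, consider the event
\[
G=\{W''(t)\ge\tfrac34,\ |t|\le c_2\sqrt\ell\}.
\]
On $G$ we have $W''\ge\frac12$ throughout $[-c_2\sqrt\ell,c_2\sqrt\ell]$. Moment inequalities for i.i.d.\ sums show that $t$ has bounded moments, and that $\mathbb P(G^c)$ decays faster than every power of $\ell$.

Let $c_3=\min\{\frac12,\frac{c_0}{2\kappa_0}\}$. Let $\chi$ be a smooth compactly supported cutoff with values in $[0,1]$, equal to $1$ on $[-c_2,c_2]$. For $\|w\|\le\varrho$, define $\widetilde W$ by
\[
\widetilde W''(t)=c_3+\chi(t/\sqrt\ell)\,\big(W''(t)-c_3\big)_+,\qquad
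\widetilde W'(0)=W'(0),\qquad\widetilde W(0)=0 .
\]
For $\|w\|>\varrho$, set $\widetilde W(t)=t^2/2$. In both cases $c_3\le\widetilde W''\le1+L/\kappa_0$.

When $\|w\|\le\varrho$, we have $|W'-\widetilde W'|\le C|t|$, and the difference vanishes on $G$. Choosing $\varrho=\varrho(\ell)$ large enough, we obtain
\begin{equation}\label{eq:Wtilde}
\E(W'-\widetilde W')^2=O(\ell^{-\nu-1}).
\end{equation}

List linear coordinates of $w$ first, as passive coordinates. Follow them by the chart of Lemma~\ref{lem:ou} for $\widetilde W$, in dimension one. This is a converter with $p=m$ and $q=m+1$. Its constant $K$ does not depend on $\ell$ or $w$. With $R$ and $A$ as in that lemma,
\[
\nabla_\Xi H_0-\Xi=\nabla_\Xi R+(W'-\widetilde W')A^\top .
\]

We must bound $\nabla_\Xi R$ under the true law of $t$. It vanishes for $\|w\|>\varrho$. Uniformly over $\|w\|\le\varrho$, as $|t|\to\infty$,
\[
W(t)\ge\Big(\frac{c_0}{2\kappa_0}-o(1)\Big)t^2,\qquad \widetilde W(t)=\Big(\frac{c_3}2+o(1)\Big)t^2 ,
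\]
the first by \eqref{eq:diss}. So the conditional density of $t$ given $w$ is at most $C(\ell)$ times the normalized density $e^{-\widetilde W}$. Lemma~\ref{lem:ou}(ii) and dominated convergence in $w$ give $\E\|\nabla_\Xi R\|^2\to0$ as $m\to\infty$. For large $m$, \eqref{eq:Wtilde} and \eqref{eq:norm} then yield $\mathsf a\le2\rho=O(\ell^{-\nu-1})$.

By Lemma~\ref{lem:ou}(i) and \eqref{eq:norm}, $\sum_l\sigma_l^2(\partial_lt)^2$ lies between $\frac12e^{-4K}$ and $2e^{2K}$. Thus the sum in \eqref{eq:gain} satisfies
\[
\E\Big[W''\sum_l\sigma_l^2(\partial_lt)^2\Big]\ge\tfrac38e^{-4K}\,\mathbb P(G)-C\,\mathbb P(G^c).
\]
Hence $\mathsf g\le q-c_4$ for large $\ell$, with $c_4>0$ independent of $\ell$. The map $\bar b\mapsto(\mathsf a+\mathsf g\bar b)/q$ is therefore a contraction, with fixed point at most $\mathsf a/c_4$.

Start from one replica with one normalized linear coordinate active. Apply Lemma~\ref{lem:gen}(i) repeatedly, each time with $M$ large enough. After finitely many generations the defect is at most $\ell^{-\nu}$. Each converter adds $\ell$ replicas and one active coordinate, so $n\le\ell N$ throughout.
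\end{proof}

\subsubsection{Completing the Proof of Theorem~\ref{thm:rep}}

\begin{proof}
Use the chart of Lemma~\ref{lem:ou} for $W=U$ as a converter. It has one replica, $p=md$ inputs and $q=(m+1)d$ active coordinates. By Lemma~\ref{lem:ou}(ii) and \eqref{eq:norm}, $\mathsf a\to0$ as $m\to\infty$. By \eqref{eq:gain} and Lemma~\ref{lem:ou}(i), for large $m$,
\[
\mathsf g/q\le1+\kappa/m,\qquad\kappa=1+2Le^{2K}.
\]

We next arrange \eqref{eq:energy}. For a centered smooth Lipschitz $h$, \eqref{eq:iso} and Lemma~\ref{lem:ou}(iii) give
\[
\E\ip{v^h_\theta}{\nabla U}=\E[U\,v^hH_0]\longrightarrow\pi(hU).
\]
Fix one such function $\tilde h$ with $\pi(\tilde hU)\ne0$. For $h\in\mathcal H$, subtract from $v^h$ the multiple of $v^{\tilde h}$ that makes \eqref{eq:energy} exact. This multiple tends to zero, because $\pi(hU)=0$. The corrected field $v$ is bounded by a constant $C_h$ independent of $m$, and $\E(h-vH_0)^2\to0$.

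Fix a large $\ell$. Start from the design of Lemma~\ref{lem:seed} with $\nu=3\kappa+1$, and from the fields $u^h=0$. Apply Lemma~\ref{lem:gen} for $J=\lceil3m\log\ell\rceil$ generations. Choose $m$ large, and then choose the successive values of $M$ large. In every generation, the defect is at most
\[
(1+\kappa/m)^J\big(\ell^{-3\kappa-1}+J\mathsf a/m\big)+\ell^{-1}\le3e^\kappa/\ell .
\]

In the final design, let $n_{\rm s}$ count the replicas in all copies of the seed, and let $N_{\rm s}$ count the original active coordinates of these copies. Let $n_{\rm c}$ count the other replicas. The final number of active coordinates is
\[
N_{\rm s}+d\,n_{\rm c}=(1+1/m)^JN_{\rm s}\ge\ell^2N_{\rm s}.
\]
Since $n_{\rm s}\le\ell N_{\rm s}$, we get $n_{\rm s}/n_{\rm c}\le\ell d/(\ell^2-1)$.

The seed contributes $\pi(h^2)$ per replica to the squared residual. Lemma~\ref{lem:gen}(ii) gives the contribution of every later replica. With $n=n_{\rm s}+n_{\rm c}$,
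\[
\frac1n\,\E(S_h-u^hH)^2\le\frac{\ell d}{\ell^2-1}\,\pi(h^2)+\E(h-vH_0)^2+\frac{3e^\kappa C_h^2+1}{\ell}.
\]
The sum of the right sides over $h\in\mathcal H$ is below $\varepsilon$ if first $\ell$ and then $m$ is large. The design is the same for all $h$. Some realization of it does at least as well as the average, which proves the theorem.
\end{proof}

\subsubsection{Completing the Proof of Theorem~\ref{thm:main}}

\begin{proof}
The lower bound is in Lemma~\ref{lem:floor}. The map $h\mapsto h^\circ$ is bounded on $L^2(\pi)$ and vanishes on constants. So it suffices to make $V_{n,\Q}$ uniformly small on
\[
\mathcal B=\{h:\ \|h\|_\pi\le1,\ \pi(h)=\pi(hU)=0\}.
\]

By the compact embedding, $\mathcal B$ is totally bounded for the seminorm $V_0^{1/2}$. Smooth Lipschitz functions satisfying the two linear constraints are dense in $\mathcal B$. Choose a finite $\varepsilon$-net $\mathcal H$ of such functions.

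Theorem~\ref{thm:rep} and Proposition~\ref{prop:pred}(ii) provide $n_1$ and $\Q$ with $V_{n_1,\Q}(h)\le\varepsilon^2$ for all $h\in\mathcal H$. By \eqref{eq:order}, $V_{n_1,\Q}^{1/2}$ is a seminorm dominated by $V_0^{1/2}$. Hence $V_{n_1,\Q}\le4\varepsilon^2$ on $\mathcal B$.

For larger $n$, use $\lfloor n/n_1\rfloor$ diagonal copies of $\Q$ and leave the remaining replicas uncoupled. The blocks are independent, so the variance on $\mathcal B$ is at most $4\varepsilon^2+2C_Pn_1/n$. Since $\varepsilon$ is arbitrary, the theorem follows.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Stochastic gradient non-reversible Langevin Monte Carlo}

Let $\D=I_d$. The algorithm associated with \eqref{eq:sde} is
\[
\mathbf z_{k+1}=\mathbf z_k-\eta(I+\Q)\widehat{\nabla H}(\mathbf z_k)+\sqrt{2\eta}\,Z_{k+1},
\]
with independent standard Gaussian vectors $Z_k$. We assume that the oracle and the initial law satisfy Assumption~2.4 of \cite{NWWZ26}. That is, the oracle is Markovian, unbiased and conditionally independent of $Z_{k+1}$, and moments of some order above four are controlled uniformly in $\eta$.

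Theorem~3.2 of \cite{NWWZ26} applies when $H$ is $C^4$ and dissipative, with bounded second and third derivatives, and the drift $-(I+\Q)\nabla H$ is one-sided dissipative. It states that the average of $f\in C_b^2$ over $[\eta^{-2}]$ steps, centered and divided by $\sqrt\eta$, converges in law to $\mathcal N(0,\mathcal V_\Q(f-\mu(f)))$.

\begin{proposition}
Let $U=\frac\lambda2\|\theta\|^2+U_1$, where $\lambda>0$ and $U_1\in C^4$ has bounded derivatives of orders one to three. For every $n$, every $\Q$ and every $h\in C_b^2(\R^d)$,
\[
\sqrt{\frac n\eta}\,\bigg(\frac1{n[\eta^{-2}]}\sum_{k<[\eta^{-2}]}\sum_{i=1}^nh(\theta^i_k)-\pi(h)\bigg)\Rightarrow\mathcal N\big(0,V_{n,\Q}(h)\big),\qquad\eta\to0 .
\]
The infimum of this fluctuation constant over $n$ and $\Q$ is $2\Cov_\pi(h,U)^2/\pi(\Delta U)$.
\end{proposition}

\begin{proof}
Since $\ip{\Q\mathbf z}{\mathbf z}=0$ and $\nabla U_1$ is bounded,
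\[
-\ip{(I+\Q)(\nabla H(\mathbf z)-\nabla H(\mathbf z'))}{\mathbf z-\mathbf z'}\le-\lambda\|\mathbf z-\mathbf z'\|^2+C_\Q\|\mathbf z-\mathbf z'\|.
\]
So the drift is one-sided dissipative for every $\Q$. Apply the quoted theorem and Theorem~\ref{thm:main}.
\end{proof}

This class contains Bayesian logistic regression with an isotropic Gaussian prior, and the cosine-perturbed potential used in the experiments of \cite{NWWZ26}.

\subsection{Augmented-state dynamics}

The Hessian-free high-resolution (HFHR) and gradient-adjusted underdamped (GAUL) dynamics, as treated in \cite[Section~4]{NWWZ26}, have Hamiltonian $U(\theta)+\frac12\|r\|^2$. Their diffusion matrices are
\[
\D_{\rm HFHR}=\begin{pmatrix}\alpha I_d&0\\0&\gamma I_d\end{pmatrix},\qquad
\D_{\rm GAUL}=\begin{pmatrix}aC&\frac12(I_d-C)\\\frac12(I_d-C)&\gamma I_d\end{pmatrix}\succ0 .
\]
This Hamiltonian satisfies Assumption~\ref{ass:U} on $\R^{2d}$, so Theorem~\ref{thm:main} applies to it. Keep the diffusion matrix fixed and optimize the anti-symmetric part over replicas. For an observable $h(\theta)$, the optimal constants are, respectively,
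\[
\frac{2\Cov_\pi(h,U)^2}{\alpha\,\pi(\Delta U)+\gamma d}\qquad\text{and}\qquad
\frac{2\Cov_\pi(h,U)^2}{a\,\pi(\tr(C\nabla^2U))+\gamma d}.
\]

\subsection{Metastable targets}

Let $\D=I_d$ and $U=U_0/\tau$, where $U_0$ satisfies Assumption~\ref{ass:U}. Suppose $U_0$ has finitely many global minimizers, all non-degenerate, and that two of them lie in different components of $\{U_0<\min U_0+\Lambda\}$.

\begin{proposition}
Fix $\Lambda'<\Lambda$. There are $c,C>0$ and a bounded function $h$ such that, for all small $\tau$,
\[
\inf_\Q V_{1,\Q}(h)\ge c\,e^{\Lambda'/\tau},\qquad\text{while}\qquad
V_*(f)\le C\tau\Var_\pi(f)\quad\text{for all }f\in L^2(\pi).
\]
\end{proposition}

\begin{proof}
Laplace's method gives $\Var_\pi(U)\to d/2$ and $\mathcal I=\pi(\Delta U_0)/\tau\ge c/\tau$. The second bound follows from the Cauchy--Schwarz inequality.

For the first, fix $\Lambda''\in(\Lambda',\Lambda)$. Let $\chi$ be smooth, equal to $1$ below $\Lambda''$ and to $0$ near and above $\Lambda$. Set $h=\chi(U_0-\min U_0)$ on one of the two components, and $h=0$ elsewhere. Then $\nabla h$ is parallel to $\nabla U$, so \eqref{eq:ibp} gives $\cE_\Q(\phi,h)=\cE(\phi,h)$ for every $\Q$. Testing \eqref{eq:poisson} with $h$ yields
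\[
V_{1,\Q}(h)\ge2\Var_\pi(h)^2/\cE(h,h).
\]
By Laplace's method, $\Var_\pi(h)$ is bounded below and $\cE(h,h)\le C\tau^{-d/2}e^{-\Lambda''/\tau}$.
\end{proof}

Replicas are therefore essential in Theorem~\ref{thm:main}. The number needed depends on $\tau$, so there is no conflict with the Eyring--Kramers law of \cite{LS22}, which concerns a fixed dimension.

\section{Explicit Acceleration under Strongly Convex Potentials}\label{sec:convex}

For convex targets, predictable fields give a bound that needs no replicas and controls the whole semigroup. In this section $n=1$ and $\D=I_d$.

\begin{theorem}[Geometric mean rate]\label{thm:convex}
Let $d$ be even, and let $P\succ0$ have eigenvalues $\lambda_1\le\dots\le\lambda_d$. Put
\[
\lambda_*=(\lambda_1\lambda_3\cdots\lambda_{d-1})^{2/d}\ \ge\ (\lambda_1/\lambda_d)^{1/d}(\det P)^{1/d}.
\]
There is a family of anti-symmetric matrices $\Q_\delta$, depending only on $P$, with the following property. Suppose Assumption~\ref{ass:U} holds and $\nabla^2U\succeq P$. For every $\lambda\in(0,\lambda_*)$ and all sufficiently small $\delta$,
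\[
\|e^{t\mathcal A}h-\pi(h)\|_\pi\le5e^{-\lambda t}\|h-\pi(h)\|_\pi,\qquad
V_{1,\Q_\delta}(h)\le\frac2\lambda\Var_\pi(h),
\]
for all $h\in L^2(\pi)$ and $t\ge0$.
\end{theorem}

Applied to two replicas, in any dimension, the theorem gives $\lambda_*=(\det P)^{1/d}$. The reversible dynamics guarantees only $\lambda_1$. For Gaussian targets the optimum is $\tr(P)/d$ \cite{LNP13}, and we do not claim that $\lambda_*$ is optimal.

\begin{proof}
\textbf{Step 1: coordinates.}
Let a positive quadratic form have geometric mean eigenvalue $\bar\lambda$. Choose a unit vector $e$ on which the form equals $\bar\lambda$, and take it as the last basis vector. Minimizing along $e$ leaves a form on $e^\perp$ with the same geometric mean, so we can repeat. This produces an orthonormal basis in which the form is at least $\bar\lambda u_k^2$ whenever $u_{<k}=0$.

Do this separately on the spans of the odd-indexed and even-indexed eigenvectors of $P$. Pair the two bases into blocks $y_1,\dots,y_{d/2}\in\R^2$. Then
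\begin{equation}\label{eq:pivot}
\ip{u}{Pu}\ge\lambda_*\|u_k\|^2\qquad\text{whenever }u_{<k}=0 .
\end{equation}
Let $\Q_\delta$ be $\delta^{-k}$ times the standard symplectic matrix on block $k$, as in \eqref{eq:Qdelta}. By \eqref{eq:pivot} and Pr\'ekopa's theorem, the law of $y_k$ given $y_{<k}$ is $\lambda_*$-strongly log-concave. It therefore has Poincar\'e constant at most $1/\lambda_*$.

\smallskip\noindent\textbf{Step 2: a constrained Poincar\'e inequality.}
Suppose $f\in H^1(\pi)$ satisfies, for some $k$,
\begin{equation}\label{eq:levels}
\E[f\mid y_{<k}]=0,\qquad \E[\nabla_{y_l}f\mid y_{<l}]=0\quad\text{for all }l>k .
\end{equation}
We claim that $\lambda_*\|f\|_\pi^2\le\|\nabla f\|_\pi^2$.

Consider fields $u$ with $u_{<k}=0$ and $u_l=\nabla_{y_l}\varphi_l(y_1,\dots,y_l)$ for $l\ge k$, where the $\varphi_l$ are smooth and compactly supported. Write $\nabla^*u=uU-\operatorname{div}u$ and $\tilde u_l=u_l-\E[u_l\mid y_{<l}]$. The matrix $\nabla u$ is block triangular with symmetric diagonal blocks. Bochner's identity, \eqref{eq:pivot} and the conditional Poincar\'e inequalities give
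\[
\|\nabla^*u\|_\pi^2=\pi\big(\ip{u}{\nabla^2U\,u}\big)+\sum_l\pi\big(\tr((\nabla_{y_l}^2\varphi_l)^2)\big)
\ge\lambda_*\Big(\|u_k\|_\pi^2+\sum_{l>k}\|\tilde u_l\|_\pi^2\Big).
\]
By \eqref{eq:levels}, we may replace $u_l$ by $\tilde u_l$, for $l>k$, in $\pi(f\nabla^*u)=\pi(uf)$. Hence
\begin{equation}\label{eq:dual}
|\pi(f\,\nabla^*u)|\le\lambda_*^{-1/2}\|\nabla f\|_\pi\|\nabla^*u\|_\pi .
\end{equation}

It remains to approximate $f$ by functions $\nabla^*u$. For a log-concave measure, the image of $C_c^\infty$ under the Langevin generator is dense in the centered $L^2$ space \cite{CFM04}. Apply this to the conditional law of the last block. A function orthogonal to all $\nabla^*u$ cannot depend on that block. Descending through the blocks shows that it depends only on $y_{<k}$, so it is orthogonal to $f$. Thus $f$ lies in the closure of $\{\nabla^*u\}$, and \eqref{eq:dual} proves the claim.

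\smallskip\noindent\textbf{Step 3: the resolvent.}
We show that, for small $\delta$,
\begin{equation}\label{eq:resolvent}
\|(\mathcal A-i\omega)f\|_\pi\ge\lambda\|f\|_\pi\qquad\text{for all real }\omega\text{ and all centered }f\in\operatorname{Dom}(\mathcal A).
\end{equation}
Otherwise there are $\delta\to0$, $\omega_\delta$ and centered $f_\delta$ with $\|f_\delta\|_\pi=1$ that violate it. Pairing with $f_\delta$ and taking real parts gives $\|\nabla f_\delta\|_\pi^2\le\lambda$. By compactness, a subsequence converges to some $f$, weakly in $H^1$ and strongly in $L^2$. So $\|f\|_\pi=1$ and $\|\nabla f\|_\pi^2\le\lambda$.

We may assume that each $\delta^l|\omega_\delta|$ converges in $[0,\infty]$. Let $k$ be the largest $l\le d/2$ with a nonzero limit, and put $k=1$ if there is none. For $l>k$, the argument for \eqref{eq:constraint} gives the second condition in \eqref{eq:levels}. If $k>1$, testing with a smooth compactly supported $g(y_{<k})$ gives $\omega_\delta\pi(f_\delta g)=O(\delta^{1-k})$. Since $\delta^{k-1}|\omega_\delta|\to\infty$, the first condition in \eqref{eq:levels} follows. If $k=1$, that condition holds because $f$ is centered.

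Step 2, applied to the real and imaginary parts of $f$, now gives $\lambda_*\le\lambda$. This contradiction proves \eqref{eq:resolvent}.

Taking $\omega=0$ in \eqref{eq:resolvent} gives the variance bound. Wei's theorem \cite{Wei21} states that an m-accretive operator $-\mathcal A$ on a Hilbert space that satisfies \eqref{eq:resolvent} obeys $\|e^{t\mathcal A}\|\le e^{\pi/2}e^{-\lambda t}$, where $\pi$ is here the number. Since $e^{\pi/2}<5$, the proof is complete.
\end{proof}

\section{Conclusion}

With enough replicas, a constant anti-symmetric matrix removes every contribution to the asymptotic variance except the one carried by the total energy. The optimal fluctuation constant is the explicit expression \eqref{eq:Vstar}, for convex and multimodal targets alike. For strongly convex targets, the same mechanism accelerates the whole semigroup without replicas.

Three questions remain open. The first is how many replicas, and how large a matrix, are really needed; our construction is far too large for numerical experiments. The second is whether, for multimodal targets, the spectral gap of the whole ensemble can also be freed of the Arrhenius factor. The third is how much of the reduction survives once the stepsize restriction of Remark~\ref{rem:scope} is charged to the algorithm.

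\begin{thebibliography}{NWWZ26}

\bibitem[And82]{And82}
B.~D.~O. Anderson. Reverse-time diffusion equation models. \emph{Stochastic Process. Appl.}, 12, 1982.

\bibitem[BGL14]{BGL14}
D.~Bakry, I.~Gentil, and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem[CFM04]{CFM04}
D.~Cordero-Erausquin, M.~Fradelizi, and B.~Maurey. The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. \emph{J. Funct. Anal.}, 214, 2004.

\bibitem[DJM13]{DJM13}
D.~L. Donoho, A.~Javanmard, and A.~Montanari. Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing. \emph{IEEE Trans. Inform. Theory}, 59, 2013.

\bibitem[DLP16]{DLP16}
A.~B. Duncan, T.~Leli\`evre, and G.~A. Pavliotis. Variance reduction using nonreversible Langevin samplers. \emph{J. Stat. Phys.}, 163, 2016.

\bibitem[DNP17]{DNP17}
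A.~B. Duncan, N.~N\"usken, and G.~A. Pavliotis. Using perturbed underdamped Langevin dynamics to efficiently sample from probability distributions. \emph{J. Stat. Phys.}, 169, 2017.

\bibitem[FLLX26]{FLLX26}
Y.~Feng, L.~Li, J.-G. Liu, and X.~Xu. Accelerating sampling via asymptotic relaxation enhancing flows. arXiv:2604.23981, 2026.

\bibitem[FSS20]{FSS20}
F.~Futami, I.~Sato, and M.~Sugiyama. Accelerating the diffusion-based ensemble sampling by non-reversible dynamics. In \emph{ICML}, 2020.

\bibitem[HHS93]{HHS93}
C.-R. Hwang, S.-Y. Hwang-Ma, and S.-J. Sheu. Accelerating Gaussian diffusions. \emph{Ann. Appl. Probab.}, 3, 1993.

\bibitem[HHS05]{HHS05}
C.-R. Hwang, S.-Y. Hwang-Ma, and S.-J. Sheu. Accelerating diffusions. \emph{Ann. Appl. Probab.}, 15, 2005.

\bibitem[HNW15]{HNW15}
C.-R. Hwang, R.~Normand, and S.-J. Wu. Variance reduction for diffusions. \emph{Stochastic Process. Appl.}, 125, 2015.

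\bibitem[JHL05]{JHL05}
Y.~Jiang, W.~W. Hager, and J.~Li. The geometric mean decomposition. \emph{Linear Algebra Appl.}, 396, 2005.

\bibitem[LNP13]{LNP13}
T.~Leli\`evre, F.~Nier, and G.~A. Pavliotis. Optimal non-reversible linear drift for the convergence to equilibrium of a diffusion. \emph{J. Stat. Phys.}, 152, 2013.

\bibitem[LS22]{LS22}
J.~Lee and I.~Seo. Non-reversible metastable diffusions with Gibbs invariant measure I: Eyring--Kramers formula. \emph{Probab. Theory Related Fields}, 182, 2022.

\bibitem[MCF15]{MCF15}
Y.-A. Ma, T.~Chen, and E.~B. Fox. A complete recipe for stochastic gradient MCMC. In \emph{NeurIPS}, 2015.

\bibitem[MP17]{MP17}
J.~Ma and L.~Ping. Orthogonal AMP. \emph{IEEE Access}, 5, 2017.

\bibitem[MS24]{MS24}
D.~Mikulincer and Y.~Shenfeld. The Brownian transport map. \emph{Probab. Theory Related Fields}, 190, 2024.

\bibitem[NWWZ26]{NWWZ26}
B.~Ni, X.~Wang, Y.~Wang, and L.~Zhu. Variance reduction for stochastic gradient generalized non-reversible Langevin Monte Carlo algorithms. arXiv:2606.28808, 2026.

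\bibitem[Oco84]{Oco84}
D.~Ocone. Malliavin's calculus and stochastic integral representations of functionals of diffusion processes. \emph{Stochastics}, 12, 1984.

\bibitem[OI15]{OI15}
M.~Ohzeki and A.~Ichiki. Langevin dynamics neglecting detailed balance condition. \emph{Phys. Rev. E}, 92, 2015.

\bibitem[RS15]{RS15}
L.~Rey-Bellet and K.~Spiliopoulos. Variance reduction for irreversible Langevin samplers and diffusion on graphs. \emph{Electron. Commun. Probab.}, 20, 2015.

\bibitem[Tal96]{Tal96}
M.~Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.}, 6, 1996.

\bibitem[Wei21]{Wei21}
D.~Wei. Diffusion and mixing in fluid flow via the resolvent estimate. \emph{Sci. China Math.}, 64, 2021.

\bibitem[WT11]{WT11}
M.~Welling and Y.~W. Teh. Bayesian learning via stochastic gradient Langevin dynamics. In \emph{ICML}, 2011.

\bibitem[ZMSZ26]{ZMSZ26}
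Q.~J. Zhu, Y.~Marzouk, K.~Spiliopoulos, and B.~Zhang. Optimizing irreversible perturbations of the unadjusted Langevin algorithm. arXiv:2606.05324, 2026.

\end{thebibliography}

\end{document}
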